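\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{The proximal-gradient algorithm for fractional programming\\ at optimal value zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The proximal-gradient algorithm of Bo\c t and Csetnek for convex-concave fractional programs takes step sizes inversely proportional to the current objective value. We determine its behaviour when the optimal value is zero, so that the step sizes blow up. Without any growth condition, the worst-case error after $n$ iterations on bounded feasible sets is $\exp(-\frac12 n\log n+O(n))$ in Hilbert spaces and $\exp(-n\log n+O(n))$ in every fixed dimension. The latter is the rate of Dinkelbach's method with exactly solved subproblems. For a positive optimal value the same upper bounds hold until twice that value is reached. The iterates, on the other hand, may diverge, even in the plane. An error bound with modulus $\omega$ guarantees their weak convergence if and only if $\sum_k\omega(1/k!)<+\infty$, and the limit then maximizes the denominator over the set of optimal solutions.
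\vspace{1ex}

\noindent\textbf{Key Words.} fractional programming, proximal-gradient algorithm, superlinear convergence, self-contracted sequence, error bound, hierarchical selection
\vspace{1ex}

\noindent\textbf{AMS subject classification.} 65K05, 90C25, 90C32

\section{Introduction and preliminaries}

This paper deals with the fractional program
\begin{equation}\label{fp}
\ol\theta:=\inf_{x\in S}\frac{f(x)}{g(x)},
\end{equation}
in which $S$ is a closed convex set in a real Hilbert space $\HH$, $f$ is convex and nonnegative on $S$, and $g$ is concave, has an $L$-Lipschitz gradient and satisfies $0<g\le M$ on $S$. Dinkelbach's method \cite{dinkelbach} minimizes $f-\theta_kg$ over $S$ and takes as $\theta_{k+1}$ the ratio at the minimizer. It converges superlinearly \cite{schaible}. For denominators bounded between positive constants, Wang, Chen and Xia \cite{wcx} recently showed that its worst-case error after $n$ iterations is $\exp(-n\log n+O(n))$, and that no deterministic method based on $n$ such subproblems has a better order.

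Bo\c t and Csetnek \cite{bc} replaced the subproblem by a single proximal-gradient step of size $1/(2L\theta_k)$. They proved in \cite[Theorem 7]{bc} that, for every optimal solution $\ol x$,
\begin{equation}\label{bc-rate}
0\le\theta_{n+1}-\ol\theta\le\frac{\theta_1(M+L\|\ol x-x^0\|^2)}{n\,g(\ol x)}\quad\forall n\ge1,
\end{equation}
and that the iterates converge weakly \emph{provided that $\ol\theta>0$}. The later rates known to us for related schemes are sublinear \cite{yuan,an}, or linear under a Kurdyka-\L{}ojasiewicz inequality with exponent at most $1/2$ \cite{bdl}.

We ask what the algorithm does in the excluded case $\ol\theta=0$. The denominator then has no influence on the set $C$ of optimal solutions, but the algorithm keeps taking gradient steps of fixed size along it. It turns into a penalty scheme for maximizing $g$ over $C$, whose penalty parameter $1/\theta_k$ is produced by feedback. The theory of such schemes \cite{cabot,solodov,acp,bcch} works with prescribed parameters, usually tied to $f$ by the Attouch-Czarnecki condition, and does not tell how fast this feedback acts. Our answer has two parts.

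The first part concerns the objective values. Theorems \ref{rates} and \ref{sharp} give the following worst-case orders, with matching lower bounds for the algorithm and without any growth condition on $f$.
\begin{center}
\begin{tabular}{ll}
\hline
setting ($\ol\theta=0$) & worst case of $\theta_{n+1}/\theta_1$\\
\hline
Hilbert space & $\exp(-\Theta(n))$\\
Hilbert space, bounded iterates & $\exp(-\frac12n\log n+O(n))$\\
fixed dimension, bounded iterates & $\exp(-n\log n+O(n))$\\
\hline
\end{tabular}
\end{center}
So in fixed dimension one proximal-gradient step is, to leading order, as effective as an exactly solved Dinkelbach subproblem, while in Hilbert spaces two steps are needed. The upper bounds also improve \eqref{bc-rate} when $\ol\theta>0$: up to a superexponentially small term, the factor $\theta_1$ can be replaced by $\ol\theta$ (Remark \ref{rem-rates}).

The second part concerns the iterates. The hypothesis $\ol\theta>0$ cannot be removed from \cite[Theorem 7]{bc}. Theorem \ref{iterates} identifies exactly which error bounds can take its place, and Example \ref{expcone} is a divergent instance in closed form.

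We use the standard notation of convex analysis \cite{bauschke-book}. In particular, $\partial f$ is the convex subdifferential and $\delta_S$ the indicator function of $S$. The cardinality of a finite set $I$ is $\#I$. Three known results will be needed. The first is Opial's lemma (see \cite{bauschke-book}).

\begin{lemma}\label{opial}
Let $\emptyset\ne Z\subseteq\HH$. If $(\|x^k-z\|)_{k\ge0}$ converges for each $z\in Z$ and all weak sequential cluster points of $(x^k)_{k\ge0}$ lie in $Z$, then $(x^k)_{k\ge0}$ has a weak limit in $Z$.
\end{lemma}

The second is the discrete Hardy-Littlewood maximal inequality. It holds because a minimal cover by intervals contains no point more than twice.

\begin{lemma}\label{hl}
For $a_1,\dots,a_n\ge0$ put $a_i^*:=\max_{1\le k\le i\le m\le n}\frac{a_k+\dots+a_m}{m-k+1}$. Then $\#\{i:a_i^*>t\}\le\frac2t\sum_{i=1}^na_i$ for every $t>0$.
\end{lemma}

The third is the length bound for self-contracted curves of Daniilidis, David, Durand-Cartagena and Lemenant \cite{dddl}, which builds on work of Manselli and Pucci \cite{mp}.

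\begin{lemma}\label{sc}
For every $d\ge1$ there is a constant $c_d$ with the following property. If $X_0,\dots,X_N\in\R^d$ satisfy $\|X_l-X_j\|\le\|X_l-X_i\|$ whenever $i\le j\le l$, then $\sum_{i=1}^N\|X_i-X_{i-1}\|\le c_d\diam\{X_0,\dots,X_N\}$.
\end{lemma}

\section{The algorithm at and near optimal value zero}

The setting and the algorithm are those of \cite[Subsection 2.1]{bc}.

\begin{problem}\label{pr}
Solve \eqref{fp}, where $S\subseteq\HH$ is nonempty, closed and convex, the set $C$ of optimal solutions is nonempty, and
\begin{itemize}
\item[$(H_f)$] $f:\HH\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, $S\cap\dom f\neq\emptyset$, and $f\ge0$ on $S$;
\item[$(H_g)$] $g:\HH\to\R$ is concave and differentiable, $\nabla g$ is $L$-Lipschitz with $L>0$, and $0<g\le M$ on $S$.
\end{itemize}
\end{problem}

\begin{algorithm}\label{alg}
Choose $x^0\in S\cap\dom f$. For $k\ge1$ put $\theta_k:=f(x^{k-1})/g(x^{k-1})$. If $\theta_k=0$, stop. Otherwise put
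$$x^k:=\argmin_{x\in S}\Big[f(x)+L\theta_k\Big\|x-x^{k-1}-\frac1{2L}\nabla g(x^{k-1})\Big\|^2\Big].$$
\end{algorithm}

If the algorithm stops, it has found an optimal solution. All estimates below refer to iterations that are carried out. The proof of \cite[Theorem 7]{bc} shows that $(\theta_k)_{k\ge1}$ is nonincreasing and that
$$f(x)-\theta_kg(x)\ge f(x^k)-\theta_kg(x^k)+L\theta_k\big(\|x-x^k\|^2-\|x-x^{k-1}\|^2\big)\quad\forall x\in S.$$
This is the usual proximal-gradient inequality for $f+\delta_S-\theta_kg$. With the notation
$$r_k:=\frac{\theta_{k+1}}{\theta_k}\in[0,1],\qquad \psi_k:=g-\frac f{\theta_k},\qquad u_k:=\psi_k(x^k)=(1-r_k)g(x^k)\in[0,M],$$
it becomes
\begin{equation}\label{basic}
L\|x-x^k\|^2-L\|x-x^{k-1}\|^2\le u_k-\psi_k(x)\quad\forall x\in S\cap\dom f.
\end{equation}

\subsection{Convergence rates}

Proximal-gradient sequences for a fixed convex objective are self-contracted \cite{bd}. Here the objective changes in every iteration, and Theorem \ref{iterates} will show that bounded iterates can have infinite length. The next lemma is the substitute we need in finite dimension. Its first step restores self-contractedness along a subsequence by means of an extra coordinate. Liftings of this kind have been used in constrained online convex optimization, and we claim no originality for the device. The main difficulty here is that $(u_k)$ need not be monotone.

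\begin{lemma}\label{key}
For every $d\ge1$ there is $\Gamma_d>1$ with the following property. Let $\sigma>0$, let $x_0,\dots,x_n\in\R^d$ form a set of diameter at most $\sigma n$, and let $u_1,\dots,u_n\in[0,\sigma^2n]$ satisfy
\begin{equation}\label{A}
\|x_m-x_k\|^2-\|x_m-x_{k-1}\|^2\le u_k-u_m\quad\text{for }1\le k\le m\le n.
\end{equation}
Then the numbers $b_k:=\|x_{k+1}-x_{k-1}\|^2+u_k-u_{k+1}$ satisfy
$$\prod_{k=1}^{n-1}\max\{1,b_k/\sigma^2\}\le\Gamma_d^n.$$
\end{lemma}

\begin{proof}
By scaling we may assume that $\sigma=1$. For $\lambda\ge1$, call $k\in\{1,\dots,n\}$ a \emph{$\lambda$-record} if $u_m-u_k\le\lambda^2(m-k)$ for all $m\ge k$. The index $n$ is always a record, and a $\lambda$-record is a $\lambda'$-record for every $\lambda'\ge\lambda$. Let $p_\lambda(k)$ be the smallest $\lambda$-record which is at least $k$, and put
$$U_k:=\max_{k\le m\le n}(u_m-\lambda^2m),\qquad \delta_k^\lambda:=\|x_{p_\lambda(k)}-x_{k-1}\|-\|x_{p_\lambda(k)}-x_k\|.$$
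If $k$ is a record, then $U_k=u_k-\lambda^2k$. Otherwise $U_k=U_{k+1}$. Hence $U_k=U_{p_\lambda(k)}$, which gives
\begin{equation}\label{rise}
u_{p_\lambda(k)}-u_k\ge\lambda^2(p_\lambda(k)-k).
\end{equation}
In particular $\delta_k^\lambda\ge0$, by \eqref{A}. The numbers $a_k:=U_k-U_{k+1}$ for $k<n$ and $a_n:=0$ are nonnegative, and their sum is $U_1-U_n\le n+\lambda^2n\le2\lambda^2n$.

\emph{I. The path through the records is short.} Put $s_i:=\sqrt{a_i^*}$, $y_0:=0$ and $y_k:=s_1+\dots+s_k$. Lemma \ref{hl} yields
$$y_n=\int_0^\infty\#\{i:s_i>t\}\,dt\le\int_0^\infty\min\{n,4\lambda^2n/t^2\}\,dt=4\lambda n.$$
Let $m$ be a record and $1\le k\le m$. For $k\le i\le m$ the product $s_ks_i$ is at least the mean of $a_k,\dots,a_m$. Therefore
$$u_k-u_m\le U_k-U_m\le\sum_{i=k}^ma_i\le s_k(y_m-y_{k-1})\le(y_m-y_{k-1})^2-(y_m-y_k)^2.$$
By \eqref{A}, the points $X_k:=(x_k,y_k)\in\R^{d+1}$ satisfy $\|X_m-X_k\|\le\|X_m-X_{k-1}\|$. So Lemma \ref{sc} applies to the sequence consisting of $X_0$ and the points $X_m$ with $m$ a record. Its diameter is at most $5\lambda n$. By telescoping, $\sum_k\delta_k^\lambda$ is the length of the projection of this sequence to $\R^d$. With $c:=5c_{d+1}$ we obtain
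\begin{equation}\label{length}
\sum_{k=1}^n\delta_k^\lambda\le c\lambda n.
\end{equation}

\emph{II. Most indices are records.} If $k$ is not a $\lambda$-record and $p:=p_\lambda(k)>k$, then \eqref{A} and \eqref{rise} give
\begin{equation}\label{fast}
\|x_p-x_{k-1}\|^2\ge\sum_{i=k}^p(u_p-u_i)\ge\frac{\lambda^2}2(p-k)(p-k+1)\ge\frac{\lambda^2}4(p-k+1)^2.
\end{equation}
Cover the unit sphere of $\R^d$ by $Q=Q(d)$ sets of diameter at most $1/6$, and put $N:=2Q$. Let $A\ge1$ and $\lambda_i:=A^i$ for $0\le i\le N$. We claim that every index $k$ satisfying
\begin{equation}\label{good}
(\delta^{\lambda_i})_k^*\le A\lambda_i/12\quad\text{for }0\le i<N
\end{equation}
is a $\lambda_N$-record.

Suppose it is not. Put $p_i:=p_{\lambda_i}(k)$ and $w_i:=x_{p_i}-x_{k-1}$. Then $k<p_N\le\dots\le p_0$, and all $w_i$ are nonzero by \eqref{fast}. For $i<j$ we have $A\lambda_i\le\lambda_j$, so \eqref{good} and \eqref{fast} imply
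\begin{equation}\label{isosceles}
0\le\|w_i\|-\|w_i-w_j\|=\sum_{l=k}^{p_j}\delta_l^{\lambda_i}\le\frac{\lambda_j}{12}(p_j-k+1)\le\frac16\|w_j\|.
\end{equation}
If the directions of $w_i$ and $w_j$ lie in the same set of the cover, then $\|w_i-w_j\|\le\big|\|w_i\|-\|w_j\|\big|+\frac16\|w_j\|$, and hence
$$\|w_i\|\le\big|\|w_i\|-\|w_j\|\big|+\tfrac13\|w_j\|.$$
This rules out $\|w_j\|\le\|w_i\|$ and then forces $\|w_j\|\ge\frac32\|w_i\|$. Among the $2Q+1$ directions there are three in the same set, say with indices $i<j<l$. Thus $\|w_l\|\ge\frac94\|w_i\|$. But \eqref{isosceles} gives $\|w_i-w_l\|\le\|w_i\|$, so $\|w_l\|\le2\|w_i\|$. This contradiction proves the claim.

By Lemma \ref{hl} and \eqref{length}, condition \eqref{good} fails for at most $24Ncn/A$ indices.

\emph{III. Conclusion.} Take $\lambda:=A^N$. Call $k$ regular if it is a $\lambda$-record, $\delta_k^\lambda\le A\lambda$ and $a_k\le A\lambda^2$. By step II and Markov's inequality, at most $c'n/A$ indices are not regular, where $c':=24Nc+c+2$. If $k$ and $k+1$ are regular, then
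$$\|x_k-x_{k-1}\|=\delta^\lambda_k,\qquad\|x_{k+1}-x_k\|=\delta^\lambda_{k+1},\qquad u_k-u_{k+1}=a_k-\lambda^2,$$
so that $b_k\le5A^{2N+2}$. Hence $\#\{k:b_k>5A^{2N+2}\}\le2c'n/A$ for every $A\ge1$, and
$$\sum_{k=1}^{n-1}\log\max\{1,b_k/5\}=\int_0^\infty\#\{k:b_k>5e^t\}\,dt\le4c'(N+1)n.$$
The statement holds with $\Gamma_d:=5\exp(4c'(N+1))$.
\end{proof}

The following theorem is our main result on the objective values. It allows any $\ol\theta\ge0$.

\begin{theorem}\label{rates}
Apply Algorithm \ref{alg} to Problem \ref{pr}. Let $\ol x\in C$, $n\ge1$, $D\ge\diam\{\ol x,x^0,\dots,x^n\}$, and put
$$\mu:=\frac{g(\ol x)}2,\qquad\kappa:=\frac{M+LD^2}\mu.$$
If $\theta_{n+1}>2\ol\theta$, then:
\begin{enumerate}
\item[(i)] $\theta_{n+1}\le\theta_1\exp\big((L\|\ol x-x^0\|^2-\mu n)/M\big)$;
\item[(ii)] $\theta_{n+1}\le\theta_1(8\kappa/\sqrt n)^n$;
\item[(iii)] if $\dim\HH=d<+\infty$, then $\theta_{n+1}\le\theta_1(K_d\,\kappa^2/n)^n$, where $K_d$ depends only on $d$.
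\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $k\le n+1$ we have $\psi_k(\ol x)=(1-\ol\theta/\theta_k)g(\ol x)\ge\mu$. Let $0\le a<b\le n$. Summing \eqref{basic} with $x=\ol x$ gives $\sum_{k=a+1}^bu_k\ge\mu(b-a)-L\|\ol x-x^a\|^2$. Since $r_k\le\exp(r_k-1)\le\exp(-u_k/M)$, we get
\begin{equation}\label{linear}
\theta_{b+1}\le\theta_{a+1}\exp\Big(\frac{L\|\ol x-x^a\|^2-\mu(b-a)}M\Big).
\end{equation}
The case $a=0$, $b=n$ is (i).

The constant $K_d$ below exceeds $1$, so (ii) and (iii) are trivial if $\sqrt n<\kappa$. From now on let $\sqrt n\ge\kappa$.

(ii) For $t>0$ define
$$V(t):=\max\big\{g(x)-f(x)/t:\ x\in\{\ol x,x^0,\dots,x^n\}\big\}.$$
This function is nondecreasing, and $\mu\le V(t)\le M$ for $t\ge\theta_{n+1}$. Put $\gamma_k:=V(2\theta_k)-u_k$ for $1\le k\le n$. Since $V(2\theta_k)\ge(1-r_k/2)g(x^k)$, we have
$$u_k\le(1-r_k/2)^2g(x^k)\le(1-r_k/2)V(2\theta_k).$$
Consequently
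\begin{equation}\label{gap}
\gamma_k\ge\mu r_k/2\qquad\text{and}\qquad\gamma_k\ge\mu-u_k.
\end{equation}

We estimate $\sum_k\gamma_k$ in blocks. Let $T:=\lceil\sqrt n\,\rceil$ and $J:=\lceil n/T\rceil\le T$. For $0\le j\le J$ put $n_j:=\min\{jT,n\}$ and $\tau_j:=\theta_{n_j+1}$, and let $\tau_{-1}:=2\tau_0$. All blocks $n_{j-1}<k\le n_j$, except possibly the last, have length $T$, and $\mu T\ge M+LD^2$. So \eqref{linear} shows that $2\tau_{j-1}\le\tau_{j-2}$ for $1\le j\le J$.

Fix such a $j$ and let $x$ attain the maximum defining $V(\tau_j)$. For $n_{j-1}<k\le n_j$ we have $\tau_j\le\theta_k\le\tau_{j-1}$. Hence $\psi_k(x)\ge V(\tau_j)$ and $V(2\theta_k)\le V(\tau_{j-2})$. Summing \eqref{basic} over the block, we find
$$\sum_{k=n_{j-1}+1}^{n_j}\gamma_k\le T\big(V(\tau_{j-2})-V(\tau_j)\big)+LD^2.$$
The sum over $j$ telescopes:
\begin{equation}\label{sumgap}
\sum_{k=1}^n\gamma_k\le2TM+JLD^2\le2T\kappa\mu\le4\kappa\mu\sqrt n.
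\end{equation}
By \eqref{gap}, $\sum_{k=1}^nr_k\le8\kappa\sqrt n$. As $\theta_{n+1}/\theta_1=r_1\cdots r_n$, the inequality of arithmetic and geometric means gives (ii).

(iii) For $m\ge k$ we have $\psi_k(x^m)\ge\psi_m(x^m)=u_m$. By \eqref{basic}, the points $x_k:=\sqrt L\,x^k$ therefore satisfy \eqref{A}. The other hypotheses of Lemma \ref{key} hold with $\sigma^2:=(M+LD^2)/n=\kappa\mu/n$. Since $\psi_k(x^{k+1})=(1-r_kr_{k+1})g(x^{k+1})$, inequality \eqref{basic} with $x=x^{k+1}$ yields
\begin{equation}\label{rb}
b_k\ge\psi_k(x^{k+1})-u_{k+1}=r_{k+1}(1-r_k)g(x^{k+1})\ge\frac{u_ku_{k+1}}M\,r_{k+1}.
\end{equation}
Let $I$ be the set of all $k\in\{1,\dots,n-1\}$ with $u_k,u_{k+1}\ge\mu/2$. By \eqref{gap} and \eqref{sumgap}, at most $8\kappa\sqrt n$ indices satisfy $u_k<\mu/2$. Hence $\#I\ge n-17\kappa\sqrt n$. For $k\in I$ we obtain from \eqref{rb} and $M\le\kappa\mu$ that
$$r_{k+1}\le\frac{4Mb_k}{\mu^2}\le\frac{4\kappa^2}n\cdot\frac{b_k}{\sigma^2}.$$
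Lemma \ref{key} now gives
$$\frac{\theta_{n+1}}{\theta_1}\le\prod_{k\in I}r_{k+1}\le(4\Gamma_d)^n\Big(\frac{\kappa^2}n\Big)^{\#I}\le\Big(\frac{4\Gamma_d\kappa^2}n\Big)^n\exp\Big(34\kappa\sqrt n\,\log\frac{\sqrt n}\kappa\Big).$$
The last factor is at most $e^{34n}$, so (iii) holds with $K_d:=4e^{34}\Gamma_d$.
\end{proof}

\begin{remark}\label{rem-rates}
(a) Apply \eqref{bc-rate} to the run started at $x^n$ and then use (ii). Whether or not $\theta_{n+1}>2\ol\theta$, this gives
$$\theta_{2n+1}-\ol\theta\le\frac{\kappa}{2n}\,\theta_{n+1}\le\frac\kappa n\Big[\,\ol\theta+\theta_1\Big(\frac{8\kappa}{\sqrt n}\Big)^n\Big].$$
Thus the $O(1/n)$ rate of \cite{bc} is in fact a rate for the relative error.

(b) If $\ol\theta=0$ and $\dim\HH=d$, the decay is superexponential even for unbounded iterates. Put $R:=\|\ol x-x^0\|$. By \eqref{basic}, $L\|\ol x-x^k\|^2\le LR^2+Mk$ and $\sum_{k\le n}u_k\ge2\mu n-LR^2$. So Lemma \ref{key} applies with $\sigma^2:=4(M+LR^2)/n$, and for large $n$ at least $2\nu n$ indices $k<n$ satisfy $u_k\ge\mu$, where $\nu:=\mu/(4M)$. At most $\nu n$ of them have $b_k>\Gamma_d^{1/\nu}\sigma^2$. For the others $u_{k+1}\ge u_k-b_k\ge\mu/2$, and \eqref{rb} gives $r_{k+1}=O(1/n)$. Hence $\theta_{n+1}\le n^{-\nu n/2}$ for large $n$.

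(c) For exactly solved subproblems, \cite[Theorem 3.2]{wcx} also compares a value function at a point and at its double, telescopes, and passes to the geometric mean. There the error ratios have a bounded sum. Here every change of the comparison point costs $LD^2$, which produces the $\sqrt n$ in \eqref{sumgap}. We show next that this loss is real.
\end{remark}

\subsection{Sharpness of the rates}

We prescribe the iterates and recover the numerator as a supremum of affine functions, as is customary in convex interpolation \cite{thg}. In all examples $g$ is affine and $L=1/2$. To make $L$ the least Lipschitz constant of $\nabla g$, one can add a real variable $w$ and use $g-w^2/4$ on $S\times\{0\}$.

\begin{lemma}\label{realize}
Let $S$ be closed and convex, let $g$ be affine with gradient $q$ and $0<g\le M$ on $S$, and let $L=1/2$. Let $k$ and $m$ range over $\{0,\dots,n\}$ or over all nonnegative integers. Given $x^{-1}\in\HH$, $x^k\in S$ and $r_k\in(0,1]$, put $\theta_0:=1$, $\theta_{k+1}:=r_k\theta_k$ and
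$$\ell_k(x):=r_kg(x^k)+\langle x^{k-1}-x^k+q,\,x-x^k\rangle.$$
Assume that
\begin{equation}\label{interp}
\ell_k(x^m)\le0\ \text{ for }m>k,\qquad\ell_k(x^m)\le g(x^m)\ \text{ for }m<k.
\end{equation}
Let $f_0:\HH\to[0,+\infty]$ be convex and lower semicontinuous with $f_0(x^k)\le\theta_{k+1}g(x^k)$ for all $k$. Then $f:=\max\{f_0,\sup_k\theta_k\ell_k\}$ satisfies $(H_f)$, and Algorithm \ref{alg} started at $x^0$ generates the given $x^k$ and $\theta_{k+1}$.
\end{lemma}

\begin{proof}
For $k>m$ we have $\theta_k\le\theta_{m+1}$. So \eqref{interp} gives $\theta_k\ell_k(x^m)\le\theta_{m+1}g(x^m)$ for all $k$, with equality for $k=m$. Hence $f(x^m)=\theta_{m+1}g(x^m)$ and $\theta_m(x^{m-1}-x^m+q)\in\partial f(x^m)$. The inclusion says that $x^m$ minimizes $f+\frac{\theta_m}2\|\cdot-x^{m-1}-q\|^2$.
\end{proof}

\begin{theorem}\label{sharp}
There are instances of Problem \ref{pr} with $\ol\theta=0$, $L=1/2$, $M=3$ and $g(\ol x)=1$ for some $\ol x\in C$, on which Algorithm \ref{alg} behaves as follows.
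\begin{enumerate}
\item[(i)] For one instance, $\theta_{n+1}=8^{-n}\theta_1$ for all $n\ge1$.
\item[(ii)] For every $n\ge1$ there is an instance with $\diam S\le\sqrt8$ and $\theta_{n+1}\ge(36\sqrt n)^{-n}\theta_1$.
\item[(iii)] For every $n\ge1$ there is an instance with $\HH=\R$, $S=[1,3]$ and $\theta_{n+1}=(3n)^{-n}\theta_1$.
\end{enumerate}
In (ii) and (iii), Theorem \ref{rates} applies with $\kappa=14$.
\end{theorem}

\begin{proof}
We write $x=(z,v)\in\ell^2\times\R$ and take $g(z,v):=v$, $\ol x:=(0,1)$ and $f_0:=0$. In (iii) the variable $z$ is omitted. With $x^k=(z^k,v_k)$ and $\Delta^k:=z^k-z^{k-1}$,
$$\ell_k(z,v)=r_kv_k-\langle\Delta^k,z-z^k\rangle+(1+v_{k-1}-v_k)(v-v_k).$$
By Lemma \ref{realize} it suffices to check \eqref{interp} and $\ell_k(\ol x)\le0$, the latter ensuring $f(\ol x)=0$. Let $(e_i)_{i\ge0}$ be the standard basis of $\ell^2$ and $h_i:=e_i+e_{i+1}$. Then $\langle h_i,h_j\rangle$ equals $2$ if $i=j$, equals $1$ if $|i-j|=1$, and vanishes otherwise.

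(i) Take $S:=\ell^2\times[1,3]$, $z^{-1}:=0$, $z^k:=\frac12(h_0+\dots+h_k)$, $v_k:=2$ and $r_k:=1/8$. For $m>k$ we have $\langle\Delta^k,z^m-z^k\rangle=1/4$, so $\ell_k(x^m)=0$. For $-1\le m<k$ we have $\langle\Delta^k,z^k-z^m\rangle\le3/4$. This gives $\ell_k(x^m)\le1$ and $\ell_k(\ol x)\le0$.

(ii) Let $T:=\max\{3,\lceil\sqrt n\,\rceil\}\le3\sqrt n$, $\e:=1/(8T)$ and $S:=\{z:\|z\|\le1\}\times[1,3]$. For $-1\le k\le n$ take
$$z^k:=\sqrt\e\,(h_{k+1}+\dots+h_{k+T}),\qquad v_k:=3-\frac k{T^2},\qquad r_k:=\frac1{12T}.$$
Then $\|z^k\|^2=(4T-2)\e<1$. For $k\ge0$ we have $v_k\in[2,3]$, $r_kv_k\le2\e$ and $\Delta^k=\sqrt\e\,(h_{k+T}-h_k)$. The only nonzero values of $\langle\Delta^k,\Delta^m\rangle$ are
$$4\e,\ 2\e,\ -\e,\ -2\e,\ -\e\qquad\text{for }|m-k|=0,\ 1,\ T-1,\ T,\ T+1,\text{ respectively}.$$
If $1\le m-k\le T-2$, then $\langle\Delta^k,z^m-z^k\rangle=2\e$, so $\ell_k(x^m)\le0$. If $m-k\ge T-1$, this inner product is at least $-2\e$, while $v_k-v_m\ge1/(2T)=4\e$. Again $\ell_k(x^m)\le0$. If $m<k$, then
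$$\ell_k(x^m)\le2\e+6\e+1+T^{-2}<2\le g(x^m).$$
Finally, $\|z^k\|=\|z^{k-1}\|$ implies $\langle\Delta^k,z^k\rangle=\frac12\|\Delta^k\|^2=2\e$, so $\ell_k(\ol x)\le4\e-1<0$.

(iii) Take $v_k:=3-k/n$ and $r_k:=1/(3n)$. For $0\le k\le n$ we have $\ell_k(v)\le\frac1n+(1+\frac1n)(v-v_k)$. This is nonpositive for $v\le v_k-1/n$, which covers $v=1$ and $v=v_m$ with $m>k$. For $m<k$ it gives $\ell_k(v_m)\le v_m-v_k+2\le v_m$.
\end{proof}

\subsection{Convergence of the iterates}

In this subsection $\ol\theta=0$, so that $C=\{x\in S:f(x)=0\}$. We consider runs of Algorithm \ref{alg} that do not stop, and we assume that
$$C^*:=\argmax_{x\in C}g(x)\ne\emptyset,\qquad g^*:=\max_{x\in C}g(x).$$
In finite dimension a standard argument for penalty schemes (compare \cite{cabot,solodov}) shows that the algorithm is attracted by $C^*$. It also gives a sufficient condition for bounded iterates.

\begin{lemma}\label{select}
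If $\HH$ is finite dimensional and $C^*$ is bounded, then $\dist(x^k,C^*)\to0$.
\end{lemma}

\begin{proof}
Let $\e>0$. The function $\max\{f+\delta_S,g^*-g\}$ is nonnegative, convex and lower semicontinuous, and its zero set $C^*$ is compact. Hence there is $\eta>0$ such that it exceeds $\eta$ wherever $\dist(\cdot,C^*)\ge\e$. Put $\rho_k:=\dist(x^k,C^*)$. Taking in \eqref{basic} the projection of $x^{k-1}$ onto $C^*$, we get $L\rho_k^2\le L\rho_{k-1}^2+g(x^k)-g^*$. For large $k$ we have $f(x^k)\le\eta$, so either $\rho_k<\e$ or $L\rho_k^2\le L\rho_{k-1}^2-\eta$. It follows that $\rho_k<\e$ for all large $k$.
\end{proof}

Whether the iterates converge depends on how flat $f$ is near $C$. By a \emph{modulus} we mean a continuous, concave and nondecreasing function $\omega:[0,+\infty)\to[0,+\infty)$ that vanishes exactly at $0$. The associated error bound is
\begin{equation}\label{eb}
\dist(x,C)\le\omega(f(x))\quad\forall x\in S\cap\dom f.
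\end{equation}
The counterexample in the next theorem uses nested level sets that tilt back and forth, in the spirit of Bolte and Pauwels \cite{bp}. What has to be added is a quantitative match with $\omega$.

\begin{theorem}\label{iterates}
Let $\omega$ be a modulus.
\begin{enumerate}
\item[(i)] Suppose that $\sum_{k\ge1}\omega(1/k!)<+\infty$. If \eqref{eb} holds, then $(x^k)_{k\ge0}$ converges weakly to an element of $C^*$. Moreover, $\sum_{k\ge1}\theta_{k+1}/\theta_k<+\infty$.
\item[(ii)] Suppose that $\sum_{k\ge1}\omega(1/k!)=+\infty$. Then there is an instance of Problem \ref{pr} in $\R^2$ with $\ol\theta=0$, compact $S$ and affine $g$, which satisfies \eqref{eb} and has a run whose cluster points fill a segment of length $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\ol x\in C^*$. Since $g$ is concave and $\langle\nabla g(\ol x),y-\ol x\rangle\le0$ for all $y\in C$, we have $g(x)\le g^*+\|\nabla g(\ol x)\|\dist(x,C)$ for all $x$. Thus
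$$g(x^k)\le g^*+\e_k,\qquad\text{where }\e_k:=\|\nabla g(\ol x)\|\,\omega(M\theta_{k+1}).$$
Consequently $\zeta_k:=g^*+\e_k-u_k\ge r_kg^*$, and \eqref{basic} reads
\begin{equation}\label{fejer}
L\|\ol x-x^k\|^2-L\|\ol x-x^{k-1}\|^2+\zeta_k\le\e_k.
\end{equation}
Put $E_n:=\e_1+\dots+\e_n$. Summing \eqref{fejer} and comparing arithmetic and geometric means, we obtain
\begin{equation}\label{boot}
\theta_{n+1}\le\theta_1\Big(\frac{L\|\ol x-x^0\|^2+E_n}{n\,g^*}\Big)^n.
\end{equation}

We use this estimate twice. Since $\theta_k\to0$, we have $E_n=o(n)$. So for large $n$, \eqref{boot} gives $M\theta_{n+1}\le2^{-n}\le1/\lfloor\sqrt n\rfloor!$. The sequence $(\omega(1/j!))_{j\ge1}$ is nonincreasing and summable, hence $O(1/j)$. Therefore $\e_n=O(1/\sqrt n)$ and $E_n=O(\sqrt n)$. Now \eqref{boot} gives $M\theta_{n+1}\le n^{-n/3}\le1/\lfloor n/3\rfloor!$ for large $n$, and this proves $\sum_k\e_k<+\infty$.

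By \eqref{fejer}, the sequence $L\|\ol x-x^n\|^2+\sum_{k\le n}\zeta_k-E_n$ is nonincreasing, and it is bounded from below. It follows that $\sum_k\zeta_k<+\infty$, hence $\sum_kr_k<+\infty$, and that $(\|\ol x-x^k\|)_{k\ge0}$ converges. Furthermore, $u_k\to g^*$ and $r_k\to0$, so $g(x^k)\to g^*$. Also $f(x^k)\to0$. Since $f+\delta_S$ and $-g$ are weakly lower semicontinuous, every weak sequential cluster point lies in $C^*$. As $\ol x\in C^*$ was arbitrary, Lemma \ref{opial} applies.

(ii) \emph{I. An auxiliary sequence.} For $k\ge0$ let
$$\alpha_k:=\min\big\{1,\omega\big((k+2)^{-10(k+1)}\big)\big\}.$$
This sequence is nonincreasing. Its sum is infinite, because $(k+2)^{10(k+1)}\le(11k+11)!$ and a divergent series with nonincreasing terms diverges along arithmetic progressions. Hence $P:=\{m:\alpha_m\ge(m+2)^{-2}\}$ is infinite and $\sum_{m\in P}\alpha_m=+\infty$. Let $k^+:=\min\{m\in P:m\ge k\}$ and $\beta_k:=\alpha_{k^+}$. Then $(\beta_k)_{k\ge0}$ is positive and nonincreasing, and $\sum_k\beta_k=+\infty$.

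\emph{II. The trajectory.} We define points $x^k=(s_k,v_k)$ together with integers $j_k$ that count the sweeps across $[0,1]$. The heights are
$$v_k:=2^{-j_k-3}\,\beta_k\,\frac{k+2}{k+1}\le2^{-j_k-2}\beta_k.$$
The target of sweep $j$ is $1$ for even $j$ and $0$ for odd $j$. Start with $s_0:=0$, $j_0:=0$ and $x^{-1}:=x^0$. For $k\ge1$ let $j_k:=j_{k-1}+1$ if $s_{k-1}$ is the target of sweep $j_{k-1}$, and $j_k:=j_{k-1}$ otherwise. Obtain $s_k$ by moving $s_{k-1}$ towards the target of sweep $j_k$ by the amount $v_k/4$, stopping at the target if it is closer.

Every sweep ends, since $\sum_k\beta_k=+\infty$. The heights decrease strictly to $0$, so the set of cluster points of $(x^k)_{k\ge0}$ is $[0,1]\times\{0\}$. Sweep $j$ takes at least $2^{j+4}$ steps, which implies $2^{j_k}\le k+2$.

Put $r_k:=(v_k-v_{k+1})/4$ and $\theta_{k+1}:=r_0\cdots r_k$. Then
$$r_k\ge\frac{2^{-j_k-5}\beta_k}{(k+1)(k+2)}\ge\frac{\beta_k}{(k+2)^8}.$$
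For $m\in P$ and $k\le m$ we have $\beta_k\ge\alpha_m\ge(m+2)^{-2}$, so $r_k\ge(m+2)^{-10}$. Hence $\theta_{m+1}\ge(m+2)^{-10(m+1)}$ for $m\in P$. Taking $m=k^+$, we conclude that
\begin{equation}\label{height}
v_k\le\alpha_{k^+}\le\omega(\theta_{k^++1})\le\omega(\theta_{k+1})\quad\forall k\ge0.
\end{equation}

\emph{III. The instance.} We apply Lemma \ref{realize} with $S:=[0,1]\times[0,v_0]$, $g(s,v):=1+v$ and
$$f_0(s,v):=\inf\{t\ge0:\omega(t)\ge v\}.$$
The epigraph of $f_0$ is the closed convex set $\{(s,v,t):t\ge0,\ v\le\omega(t)\}$. By \eqref{height}, $f_0(x^k)\le\theta_{k+1}\le\theta_{k+1}g(x^k)$. We have
$$\ell_k(s,v)=r_k(1+v_k)+(s_{k-1}-s_k)(s-s_k)+(1+v_{k-1}-v_k)(v-v_k).$$
Since $v_0\le1/4$, it follows that $\ell_k\le\frac18+\frac1{16}+\frac5{16}<g$ on $S$. If $(s,v)\in S$ and $v\le v_{k+1}$, then $r_k(1+v_k)\le\frac12(v_k-v)$, and so
$$\ell_k(s,v)\le(s_{k-1}-s_k)(s-s_k)-\tfrac12(v_k-v).$$
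The right-hand side is nonpositive at $x^m$ when $m>k$ and $j_m=j_k$, because the motion within a sweep is monotone. It is also nonpositive when $v\le v_k/2$, because $|s_k-s_{k-1}|\le v_k/4$. The second case covers all $x^m$ with $j_m>j_k$ and all points of $[0,1]\times\{0\}$.

Thus \eqref{interp} holds, and the function $f$ of Lemma \ref{realize} vanishes on $[0,1]\times\{0\}$. From $f\ge f_0$ we get $v\le\omega(f(s,v))$ on $S\cap\dom f$. Hence $C=C^*=[0,1]\times\{0\}$ and \eqref{eb} holds.
\end{proof}

\begin{remark}
Every H\"older modulus satisfies the condition in (i). By the \L{}ojasiewicz inequality, this covers every continuous semi-algebraic $f$ on a compact semi-algebraic $S$. A modulus equal to $(\log(1/t))^{-p}$ near $0$ satisfies the condition exactly when $p>1$, because $\log k!\sim k\log k$.
\end{remark}

The borderline modulus $1/\log(1/t)$ occurs in the error bounds for the exponential cone found by Lindstrom, Louren\c co and Pong \cite{llp}. The function that defines this cone makes the algorithm diverge from every nonoptimal starting point.

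\begin{example}\label{expcone}
Let $S:=[1,+\infty)\times[0,1]$, $g(s,v):=1+v$ and $L=1/2$. On $S$ let
$$f(s,v):=v\,e^{-s/v}\ \text{ for }v>0,\qquad f(s,0):=0,$$
and let $f:=+\infty$ elsewhere. Then $\ol\theta=0$ and $C=C^*=[1,+\infty)\times\{0\}$. We show that the iterates $x^k=(s_k,v_k)$ satisfy $s_k\to+\infty$ whenever $v_0>0$.

The function $f$ is convex, being a perspective, and it is continuously differentiable on $S$. Its gradient vanishes on $C$ and equals $e^{-t}(-1,1+t)$ with $t=s/v$ elsewhere. The optimality condition for $x^k$ therefore excludes $v_k=0$, so the run does not stop. It also excludes $s_k=1$. With $t_k:=s_k/v_k\ge1$, it gives $s_k-s_{k-1}=e^{-t_k}/\theta_k>0$.

Suppose that $(s_k)_{k\ge0}$ is bounded. Then $f(x^k)\to0$ forces $v_k\to0$ and $t_k\to+\infty$. For large $k$ the optimality condition in $v$ reads $(1+t_k)e^{-t_k}/\theta_k=1+v_{k-1}-v_k\in[\frac12,2]$. Hence, for large $k$,
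$$s_k-s_{k-1}\ge\frac1{4t_k},\qquad r_k=\frac{v_k}{1+v_k}(s_k-s_{k-1})\ge\frac1{8t_k^2},\qquad\theta_k\le e^{-t_k/2}.$$
So $\Lambda_k:=\log(1/\theta_k)$ eventually satisfies $t_k\le2\Lambda_k$ and $\Lambda_{k+1}-\Lambda_k\le\log(32\Lambda_k^2)\le\sqrt{\Lambda_k}$. The last bound gives $\Lambda_k=O(k^2)$, and the logarithmic one then gives $\Lambda_k=O(k\log k)$. Therefore $\sum_k1/t_k=+\infty$, which contradicts the boundedness of $(s_k)_{k\ge0}$.
\end{example}

\section{Future work}

The results above leave three questions open.
\begin{itemize}
\item[1.] How does the best constant $K_d$ in Theorem \ref{rates}(iii) grow? It is unbounded, because each instance in Theorem \ref{sharp}(ii) can be restricted to a finite-dimensional subspace. We have made no attempt to optimize it.

\item[2.] Does the order $\exp(-n\log n+O(n))$ persist in finite dimension when the iterates are unbounded? Remark \ref{rem-rates}(b) gives only a positive fraction of this exponent.

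\item[3.] Which of these phenomena survive for convex denominators, if the second algorithm of \cite{bc} is run with step sizes proportional to $1/\theta_k$?
\end{itemize}

\end{document}
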